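\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title[Gradual news and divisible rights]{Gradual News and Divisible Rights Can Undo Centralization in Attester-Proposer Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Selling block proposal rights ahead of time is thought to centralize block building, because the winner resells at a markup once builders know their values. We let the winner retrade fractions of the right while builders are still learning. Values are independent and private, nobody has private information at the time of the auction, the winner makes all offers but cannot commit to future ones, and a builder who refuses an offer leaves the market. We show that if news is gradual, then in every equilibrium a highest-value builder builds the block and the auction captures the entire surplus. With two builders as the only bidders, gradual means that expected values move only to adjacent possible values, which is compatible with any finitely supported value distributions. With more bidders, it means that values move by a common tick, one builder at a time in a known order. The same conclusions hold for arbitrary news with independent increments if contracts can last for one round, however short. Divisibility cannot be dropped. For two builders whose values are sums of many coin tosses, every trading procedure that lets them walk away halfway, with one of them holding the whole right, loses a constant fraction of the gains from trade.
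\end{abstract}

\maketitle

\section{Introduction}

Under Attester-Proposer Separation, Ethereum would sell the right to propose a block some time before its slot, by an Execution Auction or as Execution Tickets. The aim is to collect in protocol the value that is now paid out in the just-in-time MEV-Boost auction. \citet{PR} raised a basic objection. A builder who owns the right will resell it only at a markup over its own value, and so builds more blocks than it would under MEV-Boost. They argue that the strongest builder will pay the most for this position, and conclude that early sale entrenches it.

Other work describes a similar conflict. In \citet{BCS}, tickets capture all the value when buyers are identical and free of financial frictions, while heterogeneity lowers capture and concentrates ownership. \citet{LWC} study the tradeoff between capture and concentration in a family of Sybil-proof contests, without resale. Resale itself has appeared in Arbitrum's ahead-of-time auction \citep{OMST}. The question behind this literature is whether a protocol facing unequal builders, and a winner who resells for profit, can collect the full value of its blocks without changing who builds them.

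In the model of Pai and Resnick, nothing happens between the auction and the slot. All information arrives at the end, and the right is resold once, whole. We open up this interval. Builders learn their values over time, and the winner may buy and sell fractions of the right as they do so. Under the assumptions listed below, this reverses the conclusion.

\begin{theorem*}[Informal]
Suppose that the right is divisible and that news is gradual. In every equilibrium, the winner of the Execution Auction earns the entire first-best surplus, and the block is built by a builder with the highest value, as under MEV-Boost. All bidders therefore value the right equally, and the protocol collects that surplus. With an indivisible right, two builders must lose a constant fraction of the gains from trade even when their values are sums of many coin tosses.
\end{theorem*}

The winner's strategy is that of an options dealer. The first-best surplus is an option on the builders' values, and the winner hedges it by letting each builder hold a fraction of the right roughly equal to that builder's chance of having the best block. At each date every builder names a price, and its holding is adjusted, up or down, at that price. A builder who names its true expected value cannot lose, so a token payment keeps it trading. The hedge protects the winner against all the prices that might be named. The winner thus secures the whole surplus without knowing whether anyone is telling the truth, and this is possible only if no surplus is wasted.

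Besides risk neutrality, independent private values and symmetric information at the time of the auction, all of which we keep from Pai and Resnick, the result rests on three assumptions.
\begin{enumerate}
\item \emph{The right is divisible.} A fraction of the right is a probability of proposing, and the lottery is drawn after trading ends. We call these fractions tickets. Theorem~\ref{thm:indivisible} shows that this assumption cannot be dropped.
\item \emph{News is gradual.} Between two trading dates, a builder's expected value moves to one of two adjacent possibilities. If the winner faces several builders, we also require a common step size and that they move one at a time, in a known order. Theorem~\ref{thm:short} replaces all of this by independent increments of any size, when a contract may run from one date to the next.
\item \emph{Refusal is final.} A builder who turns down an offer keeps its tickets and leaves. This applies the take-it-or-leave-it resale of Pai and Resnick at every date, and it is a common convention in models of short-term contracting \citep[e.g.,][]{GM}. The winner has no other power to commit. Theorem~\ref{thm:indivisible} holds under the same convention, so the convention alone does not produce efficiency.
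\end{enumerate}

Several ingredients come from earlier work. The hedge is that of \citet{CRR}. \citet{CGK} showed that shared ownership lets a benevolent designer overcome the impossibility of \citet{MS}, and \citet{SW} identified the expected efficient allocation as a suitable status quo. \citet{LLSK} readjust ownership over time to keep partners in an efficient long-term contract. The argument that guaranteed payoffs which sum to the first best force efficiency, and the one-agent-at-a-time payments in Theorem~\ref{thm:short}, follow \citet{Csoka} and \citet{CLRT}; see also \citet{AS}. In these mechanism design papers the designer commits to the whole mechanism. With such commitment, it is well known that a seller pays no rent for information that arrives after contracting \citep{ES}.

What we add is that a profit-maximizing, privately informed reseller achieves this in every equilibrium, with no commitment to future terms. One would expect otherwise. A designer who cares about revenue distorts trade even under shared ownership \citep{LW}, and with persistent private information, short-term contracting normally produces a ratchet effect \citep{LT,DS}. The closest extraction results without commitment that we know of concern the sale of information to a searcher \citep{MMP} and the sale of many independent goods \citep{Whitmeyer}. Our negative result is a dynamic version of the Myerson--Satterthwaite theorem. Earlier versions \citep{ST,Garrett} concern repeated trade with private information at the contracting stage or about arrival. Ours concerns one object, starts from symmetric information, and bounds the loss uniformly in the number of trading dates.

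Section~\ref{sec:implications} discusses what the results mean for protocol design and what they leave open.

\section{Model}\label{sec:model}

\para{Players.} There are $n\ge2$ builders and any number of non-builders. We call the winner of the auction the \emph{owner} and give it the index $0$. The builders other than the owner are the \emph{rivals}, indexed by $j=1,\dots,m$. The rivals' ticket holdings form a vector in
\[
\Delta=\Big\{x\in\mathbb{R}^m_+:\ \sum\nolimits_j x_j\le1\Big\},
\]
and the owner holds the rest.

\para{Timing.}
\begin{enumerate}
\item At date $0$ the protocol sells the whole right in a second-price auction.
\item At each date $t=0,\dots,T$, builders first observe their news. The owner then offers a \emph{spot mechanism} to the rivals still in the market. Simultaneously, each of them refuses or sends a sealed message, and the owner sends a sealed message too. Message sets are finite. As a function of these responses, the mechanism immediately reallocates tickets and money among the owner and the rivals who accepted. A rival who refuses keeps its tickets and takes no further part.
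\item After date $T$ the proposer is drawn with probabilities equal to the holdings, and builds its own block.
\end{enumerate}
We call stages (2) and (3) the \emph{resale game}. Players observe the offers and their own trades. It does not matter what else is disclosed after a mechanism has been settled.

\para{Information and Payoffs.} Builder $i$ has a value $v_i\ge0$ for building the block, and a non-builder has value $0$. The value $v_i$ is determined by private news that $i$ observes at dates $1,\dots,T$. News is independent across builders and its law is common knowledge. Throughout, news takes finitely many values. Let $v_i(t)$ be the expectation of $v_i$ given $i$'s news through date $t$. This is a martingale, with $v_i(0)$ a constant and $v_i(T)=v_i$. Let $S_{j,t}$ be the support of $v_j(t)$, and let $S_t=S_{1,t}\times\dots\times S_{m,t}$.

Players are risk neutral, have quasilinear payoffs and do not discount. Expected payoffs in the resale game therefore sum to at most the first-best surplus
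\[
W^*=\E\big[\max\nolimits_i v_i\big].
\]

We say that the rivals' news is \emph{gradual} if one of the following holds.
\begin{itemize}
\item[(G1)] There is one rival $j$. At each date $t\ge1$, $v_j(t)$ is either the largest point of $S_{j,t}$ weakly below $v_j(t-1)$ or the smallest point of $S_{j,t}$ weakly above it.
\item[(G2)] There are any number of rivals. At each date $t\ge1$ at most one rival $i(t)$, fixed in advance, has news $\omega_t\in\{0,1\}$. The $\omega_t$ are independent, with arbitrary probabilities, and
\[
v_j=b_j+\delta\sum_{t:\,i(t)=j}\omega_t
\]
for constants $b_j\ge0$ and a common tick $\delta>0$.
\end{itemize}
Neither condition restricts the owner's own news.

Condition (G1) covers recombining binomial trees, both additive and multiplicative. It also holds if the rival learns its value by successive questions of the form ``is it above this threshold?'', since the two halves of an interval have adjacent conditional means. So any distribution with $N$ support points can be learned gradually in $\lceil\log_2N\rceil$ dates. Condition (G2) describes builders who accumulate private orders of equal size. They may differ arbitrarily in their starting values and in the rates at which orders reach them.

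\para{Strategies and Solution Concept.} A rival's \emph{position} at date $t$ is $x_jv_j(t)$ minus its net payments so far. This is its expected payoff if it leaves now. A response to an offer \emph{guarantees} $\varepsilon$ if it raises the rival's expected position at settlement by at least $\varepsilon$, whatever strategies the others use.

An \emph{equilibrium} of the resale game is a Nash equilibrium in which no rival, on or off the path, refuses an offer to which it has a response that guarantees some $\varepsilon>0$. Since a rival can always accept now and leave at the next date, every perfect Bayesian equilibrium qualifies. Our statements about all equilibria thus need no refinement of beliefs. In the auction, we take the usual equilibrium in which each player bids its value for winning.

\section{Results}

Our main theorem describes the resale game.

\begin{theorem}\label{thm:main}
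Suppose that the rivals' news is gradual. Then the resale game has an equilibrium. In every equilibrium the owner's expected payoff is $W^*$, each rival's expected payoff is $0$, and with probability one the block is built by a player with the highest value.
\end{theorem}

\begin{proof}
For $s\in S_t$, let
\[
W_t(s)=\E\big[\max\{v_0,v_1,\dots,v_m\}\ \big|\ \text{owner's news through }t,\ v_j(t)=s_j\text{ for all }j\big].
\]
Let $f_t(s)$ be the expectation of $W_t(s)$ given the owner's news through $t-1$. We suppress the dependence of both functions on the owner's news. Lemma~\ref{lem:hedge} in the appendix shows that, for each $t\ge1$, each history of the owner's news through $t-1$ and each $s\in S_{t-1}$, there is a \emph{hedge} $x\in\Delta$ such that
\begin{equation}\label{eq:hedge}
f_t(s')\ \ge\ W_{t-1}(s)+x\cdot(s'-s)\qquad\text{for all }s'\in S_t.
\end{equation}
The inequality covers all of $S_t$, including points that cannot follow $s$. This is what will protect the owner against a rival who has lied.

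\para{Step 1: The owner's strategy.} Fix $\varepsilon\ge0$ and put $x(-1)=0$. The strategy $\sigma_\varepsilon$ offers the following mechanism at date $t$.

Each rival names a price $s_j(t)\in S_{j,t}$, and the owner's sealed message is its true news. If $t<T$, the new holdings $x(t)$ are the hedge for $s(t)$. If $t=T$, the whole right goes to a player with the largest of $v_0,s_1(T),\dots,s_m(T)$. Rival $j$ pays
\[
\big(x_j(t)-x_j(t-1)\big)\,s_j(t)-\varepsilon.
\]
If some rival refuses, no tickets move, those who accepted receive $\varepsilon$, and the owner proposes no further trades.

A rival who names $v_j(t)$ raises its position by exactly $\varepsilon$. Hence:
\begin{itemize}
\item[(A)] Every rival has a response that guarantees $\varepsilon$ to every offer of $\sigma_\varepsilon$.
\end{itemize}

\para{Step 2: The owner's payoff.} Fix any strategies of the rivals under which nobody refuses an offer of $\sigma_\varepsilon$. The named prices need not be truthful. Let $C_t$ be the owner's net receipts through date $t$, and define the owner's book value by
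\[
B_t=C_t+W_t(s(t))-x(t)\cdot s(t).
\]
Since $S_0$ is a single point, $B_0=W^*-m\varepsilon$. By the choice of $x(T)$, $B_T=C_T+v_0\big(1-\sum_jx_j(T)\big)$, which is the owner's payoff. Substituting the payments gives
\[
B_t-B_{t-1}=W_t(s(t))-W_{t-1}(s(t-1))-x(t-1)\cdot\big(s(t)-s(t-1)\big)-m\varepsilon.
\]
Condition on all the rivals' news and randomization, and on the owner's news through $t-1$. This determines $s(t-1)$ and $x(t-1)$. It also determines $s(t)$, because the owner's date-$t$ news enters only its sealed message. By independence, the conditional expectation of $W_t(s(t))$ is $f_t(s(t))$. So \eqref{eq:hedge} gives $\E[B_t-B_{t-1}]\ge-m\varepsilon$. Hence:
\begin{itemize}
\item[(B)] If nobody refuses, $\sigma_\varepsilon$ earns at least $W^*-m(T+1)\varepsilon$ in expectation.
\end{itemize}

\para{Step 3: Every equilibrium.} Take any equilibrium and let the owner deviate to $\sigma_\varepsilon$ with $\varepsilon>0$. By (A) nobody refuses, so (B) applies. Letting $\varepsilon\to0$, we see that the owner's equilibrium payoff is at least $W^*$. Each rival gets at least $0$, as it can refuse at date $0$. These payoffs sum to the expected value of the block that is built, which is at most $W^*$. All the inequalities are therefore equalities, and the block has the highest value with probability one.

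\para{Step 4: Existence.} Let the owner play $\sigma_0$. Let each rival accept an offer exactly when it has a response that guarantees $0$, and use such a response. Between trades a rival's position is a martingale. So this strategy earns at least $0$ whatever the others do, and it meets the acceptance condition in the definition of equilibrium.

It follows that no strategy earns the owner more than $W^*$, and $\sigma_0$ earns this by (A) and (B). Now consider a deviation by rival $j$. Wherever it would refuse, it does at least as well by using responses that guarantee $0$ from then on. We may therefore assume that it never refuses. Then nobody refuses, the owner gets at least $W^*$, and the other rivals get at least $0$. This leaves at most $0$ for $j$.
\end{proof}

The existence claim is for the equilibrium notion of Section~\ref{sec:model}. A reader who prefers sequential equilibrium can restrict the owner to any finite set of mechanisms containing those of $\sigma_\varepsilon$, for some $\varepsilon>0$. Sequential equilibria then exist \citep{KW}, and by Step 3 each of them loses at most $m(T+1)\varepsilon$ of the surplus.

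The outcome of the auction follows. The hypothesis below holds if two builders are the only bidders and both have news as in (G1). It also holds for any set of bidders if the builders jointly have news as in (G2).

\begin{corollary}\label{cor:auction}
Suppose that the rivals' news is gradual whichever bidder wins. Then every bidder bids $W^*$, and the protocol's revenue is $W^*$. If ties for the highest value have probability zero, each builder builds the same share of blocks as under MEV-Boost.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, every bidder gets $W^*$ in the resale game if it wins the auction and $0$ if it loses. Each therefore bids $W^*$, and this is the price. The block goes to the highest-value builder, as it does in the English auction run by MEV-Boost.
\end{proof}

Gradual news excludes orders of varying size, as well as simultaneous news for several rivals. A very small amount of commitment accommodates both. In the \emph{resale game with short contracts}, the owner makes offers at dates $t=0,\dots,T-1$. The owner and the rivals who accept send sealed messages at date $t$, and again after the news of date $t+1$. The contract is then settled, before the next offer is made. Nothing binds anyone beyond that point, so a rival can still lie for many rounds and then leave with its tickets. The next result holds for every $T$, so the contracts can be arbitrarily short relative to the time until the slot.

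\begin{theorem}\label{thm:short}
Let there be any number of rivals, and suppose that each increment $v_j(t+1)-v_j(t)$ is independent of rival $j$'s news through date $t$. Then the conclusions of Theorem~\ref{thm:main} hold in the resale game with short contracts.
\end{theorem}

\begin{proof}
Steps 3 and 4 above used only (A) and (B), so it suffices to construct strategies with these properties. By independence of the increments, $W_t$ extends to all $s\in\mathbb{R}^m$ as
\begin{equation}\label{eq:additive}
W_t(s)=\E\Big[\max\big\{v_0,\ \max\nolimits_j\big(s_j+v_j-v_j(t)\big)\big\}\ \Big|\ \text{owner's news through }t\Big],
\end{equation}
and $f_t$ extends with it. The function $W_t$ is convex. The vector of probabilities that each rival attains the maximum, with ties broken by index, is a subgradient and lies in $\Delta$. Call it $\nabla W_t(s)$.

Consider date $t$, with current holdings $x$, and write $\xi_j=v_j(t+1)-v_j(t)$. For $0\le j\le m$, let
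\[
g_j(y)=\E_\xi\, f_{t+1}(y_1,\dots,y_j,\,y_{j+1}+\xi_{j+1},\dots,y_m+\xi_m),
\]
so that $g_0=W_t$ and $g_m=f_{t+1}$. In the contract, each rival names $s_j\in S_{j,t}$ now and $s_j'\in S_{j,t+1}$ after the news. The owner's sealed messages are its true news. Put $s^j=(s_1',\dots,s_j',s_{j+1},\dots,s_m)$ and
\[
D_j=g_j(s^j)-g_{j-1}(s^{j-1}),\qquad\text{so that}\qquad\sum\nolimits_jD_j=f_{t+1}(s')-W_t(s).
\]
The new holdings are $x'=\nabla W_{t+1}(s')$, and rival $j$ pays $x_j's_j'-x_js_j-D_j-\varepsilon$. Refusals are handled as before.

If rival $j$ is truthful both times, its position changes by $D_j+\varepsilon$. The other players' messages are independent of $\xi_j$, and averaging $g_j(s^j)$ over $\xi_j$ gives $g_{j-1}(s^{j-1})$. So $D_j$ has mean zero, which proves (A).

For (B), let $C$ be the owner's receipts before this contract, and let $r$ be the last prices named. The book value is $B=C+W_t(r)-x\cdot r$. At date $0$ we take $r$ to be the single point of $S_0$, so that $B=W^*$. After settlement, the book value is
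\[
B'=C+W_t(s)-x\cdot s+\big[W_{t+1}(s')-f_{t+1}(s')\big]-m\varepsilon.
\]
The bracket has mean zero, as in Step 2. Moreover $W_t(s)-x\cdot s\ge W_t(r)-x\cdot r$. At date $0$ this holds because $s=r$, and at later dates because $x=\nabla W_t(r)$. So $\E[B'-B]\ge-m\varepsilon$. The final book value is the owner's payoff, which proves (B).
\end{proof}

If all builders have independent increments, Corollary~\ref{cor:auction} carries over to short contracts with the same proof.

One might suspect that frequent trading does all the work. We now show that it does not. Consider the following \emph{coin-toss market}. There are two builders and $T=4k$ dates. Builder $1$ privately sees a fair coin at each odd date, and builder $2$ at each even date. Each builder's value is $h$ times its number of heads, for some $h>0$. Both theorems above apply to this market.

An \emph{indivisible trading procedure} is any game between the two builders, possibly with a mediator and randomization, that has the following properties.
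\begin{enumerate}
\item A coin affects play only through the actions of the builder who sees it.
\item The right and money move only between the two builders, and payments are integrable.
\item At some moment between the news of dates $2k$ and $2k+1$, which we call the \emph{midpoint}, one builder holds the whole right and both know who. At that moment either builder can quit, which freezes holdings and payments.
\end{enumerate}
This includes both of our resale games when a builder is the owner and the right cannot be split. It also includes alternating offers and double auctions, with any number of rounds, as long as the builders are free to walk away.

\begin{theorem}\label{thm:indivisible}
There are constants $c>0$ and $k_0$ such that, for all $k\ge k_0$, every Nash equilibrium of every indivisible trading procedure in the coin-toss market has expected surplus at most $W^*-c\,(W^*-\E v_1)$.
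\end{theorem}

\begin{proof}
Choose units so that $h=1/\sqrt{k}$, and write $a_i=v_i(2k)$. Then $v_1-v_2$ and $a_1-a_2$ have mean zero and variances $1$ and $1/2$, and both are asymptotically normal. In particular, $W^*-\E v_1=\frac12\E|v_1-v_2|\to1/\sqrt{2\pi}$. If the theorem fails, there is therefore a sequence of procedures and equilibria, with $k\to\infty$, whose expected surplus is $W^*-o(1)$.

Let $O$ be the holder at the midpoint, and let $G=\max\{v_1,v_2\}-v_O$ be the gain from further trade. Let $U_i$ be builder $i$'s realized equilibrium payoff. Let $Q_i$ be its expected payoff from quitting at the midpoint, namely $a_i\one_{O=i}$ minus its net payments until then. We have $Q_1+Q_2=a_O$ and $\E a_O=\E v_O$, so
\[
\E[U_1-Q_1]+\E[U_2-Q_2]\ \le\ \E G.
\]
Lemma~\ref{lem:quit} in the appendix shows that \emph{each} builder must be left almost all of this gain, or it would misreport and then quit. Precisely, for each fixed $\ell>0$ and each $i$,
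\[
\E[U_i-Q_i]\ \ge\ \E\min\{G,\ell\}-o(1).
\]
Now $\min\{G,\ell\}=G-(G-\ell)^+$, and $(G-\ell)^+\le G^2/(4\ell)\le(v_1-v_2)^2/(4\ell)$. Combining the two displays gives $\E G\le1/(2\ell)+o(1)$. On the other hand,
\[
\E G\ \ge\ \E\max\{v_1,v_2\}-\E\max\{a_1,a_2\}\ \longrightarrow\ \frac{1-1/\sqrt2}{\sqrt{2\pi}}\ >\ 0.11.
\]
Taking $\ell=5$ gives a contradiction.
\end{proof}

\section{Numerical Examples}

The first example traces the owner's trades. The second returns to the uniform example of Pai and Resnick.

\subsection*{Example 1}
Let $T=2$. The owner's value is $2$ or $6$ with equal probability, and it learns which at date $2$. The rival's value is uniform on $\{1,3,5,7\}$. At date $1$ the rival learns whether its value exceeds $4$, so its expected value becomes $2$ or $6$. At date $2$ it learns the rest. Here $W^*=5.25$, and each builder builds half the blocks under MEV-Boost.

With a single resale at date $2$, the owner asks a price of $5$ when its value is $2$, and $7$ when its value is $6$. It earns $4.875$ and builds $5/8$ of the blocks.

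With retrading, the owner sells half of the right at date $0$ at a unit price of $4$. At date $1$ the rival chooses between buying another quarter at a unit price of $6$ and selling back a quarter at a unit price of $2$. At date $2$ it names a final price. At that price it buys the remaining tickets if the price exceeds the owner's value, and otherwise sells back all of its own. The results are as follows.

\begin{center}
\begin{tabular}{cccccc}
\toprule
&\multicolumn{2}{c}{After date 1}&\multicolumn{3}{c}{Owner's payoff}\\
Prices named&Rival's tickets&Owner's cash&$v_0=2$&$v_0=6$&Mean\\
\midrule
$6$, then $7$&$3/4$&$3.5$&$5.25$&$5.25$&$5.25$\\
$6$, then $5$&$3/4$&$3.5$&$4.75$&$5.75$&$5.25$\\
$2$, then $3$&$1/4$&$1.5$&$3.75$&$6.75$&$5.25$\\
$2$, then $1$&$1/4$&$1.5$&$3.25$&$7.25$&$5.25$\\
\bottomrule
\end{tabular}
\end{center}

\noindent The owner expects $W^*$ in every row. Inconsistent sequences pay it more: if the rival names $2$ and then $5$, the owner expects $5.75$.

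\subsection*{Example 2}
Let the two builders' values be uniform on $[0,5/4]$ and $[0,1]$. Under MEV-Boost the stronger builder builds $3/5$ of the blocks, and the revenue is $11/30\approx0.367$. With an Execution Auction and a single resale, Pai and Resnick find that the stronger builder wins at a price of about $0.596$. It then asks $(1+v)/2$ when its value is $v\le1$, and so builds $4/5$ of the blocks.

Now let each builder halve the interval containing its value at each date, and round values to the midpoints of the final intervals. This news satisfies (G1), so Corollary~\ref{cor:auction} applies when the two builders are the only bidders. As $T$ grows, the stronger builder's share tends to $3/5$ and the revenue tends to $91/120\approx0.758$. Rounding changes the revenue by at most $\frac54\,2^{-T-1}$, which is below $0.001$ for $T=10$.

\section{Implications and Conclusions}\label{sec:implications}

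Selling proposal rights before values are known need not favor the strongest builder, even when the winner has all the bargaining power in resale. Under our assumptions, an ordinary second-price auction collects the whole surplus and leaves the allocation of blocks as it is under MEV-Boost. The protocol needs to know nothing about the builders. The knowledge is needed by the winner, who uses it to hedge.

For design, this directs attention to the right being sold. Theorems~\ref{thm:main} and~\ref{thm:indivisible} give a reason to make it divisible and transferable, and to draw the winning ticket only after trading ends. In the coin-toss market, drawing the ticket at the midpoint of an otherwise voluntary trading process is enough to force a loss, because Theorem~\ref{thm:indivisible} needs the right to be whole only at that moment.

One concern of Pai and Resnick becomes stronger. Builders keep their market shares, but their expected profits fall to zero. If building has fixed costs, this is a threat to entry that our model does not address.

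The results also have limits. Ticket transfers must be enforceable for as long as news keeps arriving, which is demanding if much of a block's value appears in its last moments. We have not treated correlated values, or builders who can return after refusing an offer, for instance under a new identity. Theorem~\ref{thm:indivisible} concerns trade between two builders, and its proof gives no numerical value for $c$. Finally, we do not know whether spot trading alone becomes efficient when increments are small but have more than two possible values. For such news we have proved efficiency only with short contracts.

\begin{thebibliography}{99}
\small
\bibitem[Athey and Segal(2013)]{AS} Athey, S., and I. Segal (2013): ``An Efficient Dynamic Mechanism,'' \emph{Econometrica}, 81.
\bibitem[Burian et al.(2024)]{BCS} Burian, J., D. Crapis, and F. Saleh (2024): ``MEV Capture and Decentralization in Execution Tickets,'' arXiv:2408.11255.
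\bibitem[Cox et al.(1979)]{CRR} Cox, J., S. Ross, and M. Rubinstein (1979): ``Option Pricing: A Simplified Approach,'' \emph{Journal of Financial Economics}, 7.
\bibitem[Cramton et al.(1987)]{CGK} Cramton, P., R. Gibbons, and P. Klemperer (1987): ``Dissolving a Partnership Efficiently,'' \emph{Econometrica}, 55.
\bibitem[Cs\'oka(2006)]{Csoka} Cs\'oka, E. (2006): ``Efficient Teamwork,'' arXiv:cs/0602009, and later revisions.
\bibitem[Cs\'oka et al.(2024)]{CLRT} Cs\'oka, E., H. Liu, A. Rodivilov, and A. Teytelboym (2024): ``A Collusion-Proof Efficient Dynamic Mechanism,'' working paper.
\bibitem[Doval and Skreta(2022)]{DS} Doval, L., and V. Skreta (2022): ``Mechanism Design with Limited Commitment,'' \emph{Econometrica}, 90.
\bibitem[Es\H{o} and Szentes(2007)]{ES} Es\H{o}, P., and B. Szentes (2007): ``Optimal Information Disclosure in Auctions and the Handicap Auction,'' \emph{Review of Economic Studies}, 74.
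\bibitem[Garrett(2023)]{Garrett} Garrett, D. (2023): ``Ready to Trade? On Budget-Balanced Efficient Trade with Uncertain Arrival,'' \emph{Games and Economic Behavior}, 138.
\bibitem[Gerardi and Maestri(2020)]{GM} Gerardi, D., and L. Maestri (2020): ``Dynamic Contracting with Limited Commitment and the Ratchet Effect,'' \emph{Theoretical Economics}, 15.
\bibitem[Kreps and Wilson(1982)]{KW} Kreps, D., and R. Wilson (1982): ``Sequential Equilibria,'' \emph{Econometrica}, 50.
\bibitem[Laffont and Tirole(1988)]{LT} Laffont, J.-J., and J. Tirole (1988): ``The Dynamics of Incentive Contracts,'' \emph{Econometrica}, 56.
\bibitem[Li et al.(2026)]{LWC} Li, Y., Z. Wang, and J. Cartlidge (2026): ``Sybil-Proof Allocation Mechanisms for Block-Production Rights: Participation, Concentration, and MEV Capture,'' arXiv:2612.21054.
\bibitem[Liu et al.(2019)]{LLSK} Liu, F., T. Lewis, J.-S. Song, and N. Kuribko (2019): ``Long-Term Partnership for Achieving Efficient Capacity Allocation,'' \emph{Operations Research}, 67.
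\bibitem[Loertscher and Wasser(2019)]{LW} Loertscher, S., and C. Wasser (2019): ``Optimal Structure and Dissolution of Partnerships,'' \emph{Theoretical Economics}, 14.
\bibitem[Mekonnen et al.(2023)]{MMP} Mekonnen, T., Z. Murra-Anton, and B. Pakzad-Hurson (2023): ``Persuaded Search,'' arXiv:2303.13409.
\bibitem[Myerson and Satterthwaite(1983)]{MS} Myerson, R., and M. Satterthwaite (1983): ``Efficient Mechanisms for Bilateral Trading,'' \emph{Journal of Economic Theory}, 29.
\bibitem[\"Oz et al.(2026)]{OMST} \"Oz, B., A. Mamageishvili, C. Schlegel, and A. Taslimi (2026): ``Just-in-Time Resale in an Ahead-of-Time Auction for Faster Execution,'' arXiv:2603.20175.
\bibitem[Pai and Resnick(2024)]{PR} Pai, M., and M. Resnick (2024): ``Centralization in Attester-Proposer Separation,'' arXiv preprint.
\bibitem[Segal and Whinston(2011)]{SW} Segal, I., and M. Whinston (2011): ``A Simple Status Quo that Ensures Participation (with Application to Efficient Bargaining),'' \emph{Theoretical Economics}, 6.
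\bibitem[Skrzypacz and Toikka(2015)]{ST} Skrzypacz, A., and J. Toikka (2015): ``Mechanisms for Repeated Trade,'' \emph{American Economic Journal: Microeconomics}, 7.
\bibitem[Whitmeyer(2026)]{Whitmeyer} Whitmeyer, M. (2026): ``More Goods Means More Commitment,'' arXiv:2610.18581.
\end{thebibliography}

\appendix
\section*{Appendix}

\begin{lemma}\label{lem:hedge}
Suppose that the rivals' news is gradual. For each $t\ge1$, each history of the owner's news through $t-1$ and each $s\in S_{t-1}$, some $x\in\Delta$ satisfies \eqref{eq:hedge}.
\end{lemma}

\begin{proof}
\emph{Case (G1).} Call a function on a finite subset of $\mathbb{R}$ \emph{admissible} if its piecewise linear interpolant is convex with slopes in $[0,1]$. The function $W_T(s)=\max\{v_0,s\}$ is admissible. Suppose that $W_t$ is admissible for every history of the owner's news. Then so is its average $f_t$. Let $\bar f$ be the interpolant of $f_t$.

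From $s\in S_{t-1}$, the rival's expected value moves to the nearest point of $S_t$ on one side or the other, with mean $s$. This determines the transition probabilities, whatever the rival's earlier news. Since the builders' news is independent, it follows that $W_{t-1}(s)=\bar f(s)$. So $W_{t-1}$ is admissible, and by induction this holds at every date.

Take $x\in[0,1]$ to be the slope of a linear piece of $\bar f$ whose closed domain contains $s$, or $x=0$ if $S_t$ is a single point. Convexity of $\bar f$ gives \eqref{eq:hedge}.

\medskip\noindent\emph{Case (G2).} Choose units so that $\delta=1$. Increments are independent, so $W_t$ is given by \eqref{eq:additive}. Let $i=i(t)$ and $\pi=\Pr(\omega_t=1)$. If no rival has news at date $t$, take any rival $i$ and $\pi=0$. Let $e_j$ be the $j$th unit vector, with $e_0=0$, and put $s^-=s-\pi e_i$. Then
\begin{equation}\label{eq:twopoint}
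W_{t-1}(s)=(1-\pi)f_t(s^-)+\pi f_t(s^-+e_i),
\end{equation}
and every $s'\in S_t$ equals $s^-+d$ for some $d\in\mathbb{Z}^m$.

Fix a realization of $v_0$ and of the rivals' news after date $t$. Put $y_0=v_0$ and $y_j=s_j^-+v_j-v_j(t)$. With the convention $d_0=0$, let
\[
\phi(d)=\max_{0\le j\le m}(y_j+d_j).
\]
Let $r$ maximize $y_r$ over $\{0,\dots,m\}\setminus\{i\}$, and let $\psi(u)=(u+y_i-y_r)^+$. Keeping only the terms $i$ and $r$ in the maximum gives
\[
\phi(d)\ \ge\ y_r+d_r+\psi(d_i-d_r),
\]
with equality at $d=0$ and $d=e_i$. Put $\theta=\psi(1)-\psi(0)\in[0,1]$. Since $\psi$ is convex, $\psi(u)\ge\psi(0)+\theta u$ at every \emph{integer} $u$. So the vector $z=\theta e_i+(1-\theta)e_r\in\Delta$ satisfies
\[
\phi(d)\ \ge\ \phi(0)+z\cdot d\qquad\text{for all }d\in\mathbb{Z}^m,
\]
with equality at $d=e_i$.

Now take expectations given the owner's news through $t-1$, and let $x\in\Delta$ be the expectation of $z$. We obtain $f_t(s^-+d)\ge f_t(s^-)+x\cdot d$, again with equality at $d=e_i$. This equality and \eqref{eq:twopoint} give $W_{t-1}(s)=f_t(s^-)+x\cdot(s-s^-)$, and \eqref{eq:hedge} follows.
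\end{proof}

\begin{lemma}\label{lem:quit}
In the coin-toss market with $h=1/\sqrt k$, consider a sequence of indivisible trading procedures and Nash equilibria with $k\to\infty$ and expected surplus $W^*-o(1)$. In the notation of the proof of Theorem~\ref{thm:indivisible}, for each fixed $\ell>0$ and each builder $i$,
\[
\E[U_i-Q_i]\ \ge\ \E\min\{G,\ell\}-o(1).
\]
\end{lemma}

\begin{proof}
We take $i=1$; the argument for builder $2$ is the same. Let $X$ be builder $1$'s final holding, $I=\one_{v_1>v_2}$ and $M=\max\{v_1,v_2\}$. The lost surplus is $\E\big[|v_1-v_2|\,|X-I|\big]=o(1)$. Since $v_1-v_2$ is asymptotically normal and $|X-I|\le1$, it follows that
\begin{equation}\label{eq:close}
\E(X-I)^2=o(1).
\end{equation}
Denote builder $1$'s coins by $\omega_1,\dots,\omega_{2k}\in\{0,1\}$, with $1$ for heads. Define $\mathcal K_p=\sigma(\omega_1,\dots,\omega_p)$ for $p\le k$, and $\mathcal H_p=\sigma(\omega_1,\dots,\omega_p,O)$ for $p\ge k$. Put $Y=U_1-M$ and $Z=\E[Y\mid\mathcal H_k]$.

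\para{Step 1: Builder 1's own coins barely affect the expectation of $Y$.} We claim that
\begin{equation}\label{eq:equiv}
\big\|\E[Z\mid\mathcal K_k]-\E Y\big\|_2=o(1)\qquad\text{and}\qquad\big\|\E[Y\mid\mathcal H_{2k}]-Z\big\|_2=o(1).
\end{equation}
Fix $p$, and let $F$ be an atom of $\mathcal K_{p-1}$ if $p\le k$, or of $\mathcal H_{p-1}$ if $p>k$. Given $F$, the coin $\omega_p$ is fair and independent of all other coins. Write $\E_b$ for the expectation given $F$ and $\omega_p=b$. On $F$, builder $1$ can play as if a head were a tail, or as if a tail were a head. Neither deviation is profitable, so
\[
h\,\E_0X\ \le\ \E_1U_1-\E_0U_1\ \le\ h\,\E_1X.
\]
From the definition of $M$, we also have
\[
h\,\E_0I\ \le\ \E_1M-\E_0M\ \le\ h\,\E_1I.
\]
The difference $\E_1I-\E_0I$ is the conditional probability of a tie when $\omega_p=0$. Builder $2$'s last $k$ coins are independent of $F$ and of the other coins. So this difference is at most $\beta$, the largest point probability of a Binomial$(k,1/2)$ variable, and $\beta=o(1)$. Therefore
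\[
|\E_1Y-\E_0Y|\ \le\ h\big(|\E_0[X-I]|+|\E_1[X-I]|+\beta\big).
\]
Revealing $\omega_p$ changes the conditional expectation of $Y$ by $\pm\frac12(\E_1Y-\E_0Y)$. By Cauchy--Schwarz and Jensen's inequality, the mean square of this change is at most $\frac34h^2\big(2\E(X-I)^2+\beta^2\big)$. Each difference in \eqref{eq:equiv} is a sum of $k$ such martingale increments, which are orthogonal. Since $kh^2=1$, the claim follows from \eqref{eq:close}.

\para{Step 2: A deviation.} Fix $\lambda\in\{\ell,-\ell\}$, let $\eta=2\ell h$, and take $k$ large enough that $\eta\le1/2$. Builder $1$ feeds altered coins to its equilibrium strategy. If $\lambda>0$, it turns each head among its first $k$ coins into a tail with probability $\eta$, and each tail among its last $k$ coins into a head with probability $\eta$, all independently. If $\lambda<0$, it does the same with heads and tails exchanged.

In each half, the number of altered coins is Binomial$(k,\eta/2)$. Multiplied by $h$, this has mean $\ell$ and variance $o(1)$. So, up to errors that vanish in $L^2$, builder $1$'s true expected value at the midpoint exceeds the pretended one by $\lambda$, and its true and pretended final values agree.

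The altered coins are independent and slightly biased. Their joint law with builder $2$'s coins and the play has density $L=L'L''$ with respect to the equilibrium law. Here $L'$ is a function of $\omega_1,\dots,\omega_k$ and $L''$ is a function of $\omega_{k+1},\dots,\omega_{2k}$, and each is a product of $k$ independent factors $1\pm\eta$. As $k\eta^2=4\ell^2$, the quantities
\[
\E[(L')^2]=\E[(L'')^2]=(1+\eta^2)^k\qquad\text{and}\qquad\E[1/L']=(1-\eta^2)^{-k}
\]
are bounded.

In addition, let builder $1$ quit at the midpoint on an event $A\in\mathcal H_k$, evaluated at the altered coins. With all expectations taken under the equilibrium law, the deviation earns
\[
\Pi=\E[L\one_{A^c}U_1]+\E\big[L'\one_A(Q_1+\lambda\one_{O=1})\big]+o(1).
\]
This error term and those below are uniform in $A$.

\para{Step 3: The payoff of the deviation.} Let $M_\lambda=\max\{v_1+\lambda,v_2\}$. The alterations shift the pretended value by $-\lambda$ in the first half and by $\lambda$ in the second, up to errors that vanish in $L^2$. Hence
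\[
\E[L\one_{A^c}M]=\E[L'\one_{A^c}M_\lambda]+o(1)\qquad\text{and}\qquad\E[L'M_\lambda]=\E M+o(1).
\]
Next, $L\one_{A^c}$ is $\mathcal H_{2k}$-measurable, $L'$ is $\mathcal K_k$-measurable, and $L''$ has mean one and is independent of $\mathcal H_k$. So \eqref{eq:equiv} and Cauchy--Schwarz give
\[
\E[L\one_{A^c}Y]=\E[L'\one_{A^c}Z]+o(1)\qquad\text{and}\qquad\E[L'Z]=\E Y+o(1).
\]
Define
\[
R=\E[U_1-Q_1\mid\mathcal H_k]\qquad\text{and}\qquad\Gamma_\lambda=\E[M-M_\lambda+\lambda\one_{O=1}\mid\mathcal H_k].
\]
Then $\E[Q_1+\lambda\one_{O=1}\mid\mathcal H_k]=Z+\E[M_\lambda\mid\mathcal H_k]+\Gamma_\lambda-R$. Substituting this and $U_1=Y+M$ into the formula for $\Pi$, we get
\begin{align*}
\Pi&=\E[L'Z]+\E[L'M_\lambda]+\E[L'\one_A(\Gamma_\lambda-R)]+o(1)\\
&=\E U_1+\E[L'\one_A(\Gamma_\lambda-R)]+o(1).
\end{align*}

\para{Step 4: Conclusion.} In equilibrium $\Pi\le\E U_1$. Choose $A=\{\Gamma_\lambda>R\}$ and put $J_\lambda=(\Gamma_\lambda-R)^+$. Then $\E[L'J_\lambda]=o(1)$.

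We have $R\ge0$, since builder $1$ could quit on $\{R<0\}$ without altering any coin. Also $\Gamma_\lambda\le\ell$, so $0\le J_\lambda\le\ell$. By Cauchy--Schwarz,
\[
(\E J_\lambda)^2\ \le\ \E[L'J_\lambda]\cdot\ell\,\E[1/L']=o(1).
\]
Finally, on $\{O=1\}$ we have $M-M_\ell+\ell=\min\{G,\ell\}$, and on $\{O=2\}$ we have $M-M_{-\ell}=\min\{G,\ell\}$. Therefore
\[
R\ \ge\ \E[\min\{G,\ell\}\mid\mathcal H_k]-J_\ell-J_{-\ell}.
\]
Taking expectations proves the lemma.
\end{proof}

\end{document}
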